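# The Sample Complexity of Common Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors that observe one hidden variable usually also record variables of their own. We determine how many samples these sensor-specific variables cost. The measurements are noiseless, the densities are bounded above and below, and the sensor-specific variables have positive dimension and are independent given the common variable. The sensors have intrinsic dimensions $D_1\le D_2$. From $n$ samples, we seek the distance in the common variable between any two measurements, up to a constant factor and an additive error $r$. Up to logarithms, we obtain

$$r=n^{-\frac{2}{D_1+D_2}}\qquad\text{and}\qquad r=n^{-\frac{\beta}{2\beta+D_1}\left(1+\frac{2\beta}{D_2}\right)},$$

the first for bilipschitz sensors, and the second when the sensors and conditional densities also have Hölder smoothness $\beta>1$. Explicit algorithms attain these rates on closed manifolds. Matching lower bounds hold on flat tori, once the ambient dimension and the constant defining the model class are large enough. When $D_1<D_2$, the optimal exponent jumps at $\beta=1$. With any fixed number of sensors, it is determined by the two of lowest dimension.

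**Keywords:** *Common Variable, Alternating-Diffusion, Minimax Rates.*

## 1 Introduction

Simultaneous measurements make it possible to separate a phenomenon from the instruments that record it, because only the phenomenon is shared. Lederman and Talmon [1] formalized this idea and introduced alternating-diffusion. They proved that a product of population diffusion operators acts as a diffusion on the common variable alone. A finite sample, however, is spread over the sensor-specific directions as well. It is therefore natural to ask which dimension governs the amount of data required: that of the common variable, of the better sensor, of the worse sensor, or of the whole system.

The closest work analyzes particular operators. Talmon and Wu [2] found the small-bandwidth limit of alternating-diffusion for sensors with product metrics. Bias and variance bounds for variants of the method appear in [3, 4], in models where each clean view is diffeomorphic to the common manifold. Nonparametric canonical correlation analysis [5] is a related spectral method, and population identifiability of shared content is studied in [6]. Minimax theory is available for linear shared subspaces [7]. We are not aware of minimax rates for the nonlinear problem of [1].

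The main contribution of this paper is the determination of these rates up to logarithms. In the setting of Section 1.1, the attainable error is $n^{-\gamma}$, where

$$
\gamma=\begin{cases}\dfrac{2}{D_1+D_2}, & \beta=1,\\[3mm] \dfrac{\beta}{2\beta+D_1}\left(1+\dfrac{2\beta}{D_2}\right), & \beta>1.\end{cases}\tag{1}
$$

We prove the upper bounds on arbitrary closed connected manifolds. We prove the lower bounds on flat tori, for a sufficiently large ambient dimension and class constant. Three consequences follow.

- For bilipschitz sensors, the regularity assumed in [1], the effective dimension is the *average* of the two sensor dimensions. The exponent tends to zero as $D_2$ grows.
- For every $\beta>1$, the exponent exceeds $\beta/(2\beta+D_1)$, however large $D_2$ is. Moreover,
$$\lim_{\beta\downarrow1}\gamma(\beta)-\gamma(1)=\frac{(D_2-2)(D_2-D_1)}{D_2(D_1+2)(D_1+D_2)},$$
which is positive whenever $D_1<D_2$.
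- Adding a fixed number of sensors of dimension at least $D_2$ does not change the exponent.

Several ingredients have precedents. Shortest paths are used in ISOMAP [8]. Unusually close pairs of samples are exploited in variance estimation under random design [9, 10]. Our second algorithm combines alternating conditional expectations [11] with local polynomial regression on unknown manifolds [12]. It relies on the cancellation found in [1]; predicting one conditionally independent view from another is also analyzed in [13]. The limited effect of the worse sensor resembles the oracle property of additive models [14]. The lower bounds use Le Cam's comparison of two mixtures [15].

The rest of this section formulates the problem and gives an example. Section 2 collects preliminaries, Section 3 presents the algorithms, Section 4 contains the theorems and proofs, and Section 5 concludes.

### 1.1 Problem formulation

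Let $\mathcal X,\mathcal Y,\mathcal Z$ be closed connected smooth Riemannian manifolds of dimensions $d\ge1$ and $1\le p\le q$, respectively. Put $D_1=d+p$ and $D_2=d+q$. The hidden variables $(X,Y,Z)$ have density

$$\pi_x(x)\,\pi_{y|x}(y|x)\,\pi_{z|x}(z|x).\tag{2}$$

A hidden triplet produces the measurement

$$s(x,y,z)=(s^{(1)},s^{(2)})=(g(x,y),h(x,z))\in\mathbb R^N\times\mathbb R^N.$$

We observe $n$ independent measurements $s_1,\dots,s_n$. The maps and densities are unknown.

For $\beta\ge1$, let $\|\cdot\|_\beta$ be the Hölder norm (Section 2.1). The class $\mathcal P_\beta(L)$ consists of the models in which:

1. each factor in (2) takes values in $[1/L,L]$;
2. $g$ and $h$ are $L$-bilipschitz, and $\|g\|_\beta,\|h\|_\beta\le L$;
3. if $\beta>1$, then $\|\pi_{y|x}(y|\cdot)\|_\beta,\|\pi_{z|x}(z|\cdot)\|_\beta\le L$ for all $y,z$.

A reparametrization of $X$ can be absorbed into $g$ and $h$, so we ask for distances only up to a constant factor. An *estimator* uses the sample to construct a function $\hat d$ of two measurements. It has *resolution* $r$ with *distortion* $A\ge1$ if

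$$A^{-1}\operatorname{dist}(x,x')-r\le \hat d\big(s(x,y,z),s(x',y',z')\big)\le A\operatorname{dist}(x,x')+r\tag{3}$$

for all hidden triplets, sampled or not. The *minimax resolution* $r_n(A)$ is the infimum of the $r$ for which some estimator satisfies (3) with probability at least $2/3$ under every model in the class.

A bilipschitz sensor that sees only $X$ gives $r=0$ without any samples. Thus $r_n(A)$ is due entirely to the sensor-specific variables.

### 1.2 Illustrative toy problem

Consider an enlarged version of the rotating figures of [1]. Two cameras see one shared figure. The first camera sees one additional figure, and the second sees ninety-nine. The hidden spaces are tori, with $D_1=2$ and $D_2=100$.

Covering the second camera's manifold at scale $r$ takes about $r^{-100}$ samples. By (1), the worst-case cost of resolution $r$ for bilipschitz cameras is $r^{-51}$, up to logarithms. With any fixed smoothness $\beta>1$, it is $O(r^{-4})$. The implied constants depend on the dimensions and on $\beta$.

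## 2 Preliminaries

### 2.1 Notation

Let $\ell=\lceil\beta\rceil-1$. The norm $\|u\|_\beta$ bounds the derivatives of $u$ of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder seminorm of those of order $\ell$. We use fixed finite atlases, and product atlases on products. Thus $\|u\|_1$ is the Lipschitz norm. We write $\|u\|_0$ for the supremum norm.

Constants $c,C>0$ may change from line to line. They depend only on the class, that is, on the manifolds, $\beta$, $L$ and $N$. Throughout, $n$ is sufficiently large.

Put $\mathcal M_1=\mathcal X\times\mathcal Y$, $\mathcal M_2=\mathcal X\times\mathcal Z$, $g_1=g$ and $g_2=h$. Functions on $\mathcal X$ are also regarded as functions on $\mathcal M_a$. Following [1], the hidden *effective function* $\bar u$ of a function $u$ on $\mathcal M_a$ is its conditional mean given $X=x$. For $\beta>1$, condition 3 and differentiation under the integral give

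$$\|\bar u\|_j\le C\|u\|_j,\qquad j\in\{0,1,\beta\}.\tag{4}$$

### 2.2 Hidden and observable functions

**Lemma 1** (Extension). *Let $\beta>1$. There is $C_0$, depending only on the class, such that every $u$ on $\mathcal M_a$ with $\|u\|_\beta<\infty$ equals $U\circ g_a$ for a function $U$ on $\mathbb R^N$ with $\|U\|_\beta\le C_0\|u\|_\beta$.*

*Proof.* Use normal coordinates at $\omega_0\in\mathcal M_a$. The differential of $g_a$ at $\omega_0$ has a left inverse $\Lambda$ of norm at most $L$. The map $\psi=\Lambda(g_a-g_a(\omega_0))$ has differential $I$ at $\omega_0$ and bounded Hölder norm. Since $\beta>1$, there is a radius $\rho$, depending only on the class, such that $\psi$ is injective on $B(\omega_0,\rho)$ and has an inverse on $B(0,\rho/2)$ with bounded Hölder norm.

On the ball $|s-g_a(\omega_0)|<\rho/(2L)$, define

$$U_{\omega_0}(s)=u\big(\psi^{-1}(\Lambda(s-g_a(\omega_0)))\big).$$

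If $g_a(\omega)$ lies in this ball, then $\operatorname{dist}(\omega,\omega_0)<\rho/2$, so $U_{\omega_0}(g_a(\omega))=u(\omega)$. A partition of unity at this fixed scale joins the local extensions. □

## 3 Algorithms

### 3.1 Description of the algorithms

The first algorithm treats bilipschitz sensors and has no parameters.

---

**Algorithm 1** Shortest alternating paths

1. For two measurements, set $\Delta(s,s')=\min_{a=1,2}|s^{(a)}-s'^{(a)}|$.
2. Let $\hat d(s,s')$ be the least total $\Delta$-length of a chain from $s$ to $s'$ whose intermediate points are samples.

---

The second algorithm uses a *local fit* with bandwidth $b$ and bound $B$. Fix a smooth $\chi$ supported in $[-1,1]^N$ whose integer translates sum to one. Suppose we are given points in $\mathbb R^N$ with responses.

For each node $\nu\in b\mathbb Z^N$, fit a polynomial $P_\nu$ of degree at most $\ell$ by least squares to the points within distance $2\sqrt N b$ of $\nu$. Its coefficients in powers of $s-\nu$ are constrained to $[-C_0B,C_0B]$. Ties are broken by least coefficient norm, and vector responses are fitted by coordinates. The local fit is

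$$f^+(s)=\sum_\nu\chi\big((s-\nu)/b\big)P_\nu(s).\tag{5}$$

---

**Algorithm 2** Alternating regression

**Parameters:** $\beta>1$, $D_1$, $D_2$, and sufficiently large constants $k_0,C_1,K$, chosen in this order and depending only on the class.

1. Put $\theta=2\beta/(2\beta+D_2)$. Let $T$ be the least positive odd integer with $\theta^{T-1}\log n\le1$. Split the sample into $T$ batches of size $m=\lfloor n/T\rfloor$, and put $\lambda=C_1\log n/m$.
2. Define
$$b_t=\lambda^{(1-\theta^t)/D_2}\quad(0\le t<T),\qquad b_T=(\lambda b_{T-1}^{2\beta})^{1/(2\beta+D_1)}.\tag{6}$$
3. Let $f_0$ be the vector of all monomials of degree at most $k_0$ on $\mathbb R^N$. Set $a(t)=1$ for odd $t$ and $a(t)=2$ for even $t$.
4. For $t=1,\dots,T$, let $f_t$ be the local fit on batch $t$, with points $s_i^{(a(t))}$, responses $f_{t-1}(s_i^{(a(t-1))})$, bandwidth $b_t$ and bound $K^t$.
5. Output $f_T$ and $\hat d(s,s')=|f_T(s^{(1)})-f_T(s'^{(1)})|$.

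---

### 3.2 Intuitive interpretation

At scale $b$, Sensor 1 has about $b^{-D_1}$ cells, and we must learn which of them share a value of $X$. Two samples that nearly coincide in Sensor 2 provide one such link. There are about $n^2b^{D_2}$ such pairs. The links therefore outnumber the cells once $n^2b^{D_1+D_2}>1$, even if most samples have no neighbor in Sensor 2.

For smooth sensors we can also use the samples that have no neighbor. A function of Sensor 2 is a noisy observation of its effective function, and by (2) the noise is centered given Sensor 1. Each regression reduces the noise for the next, until Sensor 2 reaches its interpolation accuracy $\sigma\approx n^{-\beta/D_2}$. The last regression then has error about $(\sigma^2/n)^{\beta/(2\beta+D_1)}=n^{-\gamma}$.

### 3.3 More than two sensors

Suppose there are $M$ sensors, with $M$ fixed, each satisfying the conditions of Section 1.1. Their sensor-specific variables have positive dimension and are jointly independent given $X$. We order the intrinsic dimensions as $D_1\le\dots\le D_M$ and apply the algorithms to the first two sensors. Corollary 10 shows that this gives the optimal exponent.

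## 4 Analysis

### 4.1 Shortest alternating paths

**Theorem 2.** *Under every model in $\mathcal P_1(L)$, with probability at least $1-1/n$, Algorithm 1 has distortion $L$ and resolution*

$$C\log n\left(\frac{\log n}{n}\right)^{2/(D_1+D_2)}.$$

*Proof.* We have $\Delta(s,s')\ge\operatorname{dist}(x,x')/L$. The triangle inequality gives the lower bound in (3).

For the upper bound, let $b=(C_1\log n/n)^{2/(D_1+D_2)}$ with $C_1$ large. Since $D_1\le D_2$,

$$nb^{D_1}\ge C_1\log n,\qquad n^2b^{D_1+D_2}\ge C_1\log n.\tag{7}$$

Partition each hidden manifold into the Voronoi cells of a maximal $b$-separated set. The cells have diameter at most $2b$. There are $N_y\asymp b^{-p}$ cells in $\mathcal Y$ and $N_z\asymp b^{-q}$ cells in $\mathcal Z$. Each product of three cells has probability at least $cb^{d+p+q}$.

Discarding samples can only increase $\hat d$. Keep a Poisson$(n/2)$ number of them, which is possible except with probability $e^{-cn}$. Thin them so that the counts in the product cells are independent Poisson variables with a common mean of order $nb^{d+p+q}$.

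Fix a cell $I$ of $\mathcal X$. Each cell of $\mathcal Z$ contains a Poisson$(\mu)$ number of retained samples with $x\in I$, where $\mu\asymp nb^{D_2}$. Within each such cell, form as many disjoint pairs as possible, in order of index.

Except with probability $\exp(-cN_z\min(\mu,\mu^2))$, there are at least $cN_z\min(\mu,\mu^2)$ pairs. For $\mu\le4$, this is Chernoff's inequality for the number of cells containing at least two samples. For $\mu>4$, apply it to the total count and note that at most $N_z$ samples are unpaired. By (7),

$$N_z\min(\mu,\mu^2)\ge cC_1N_y\log n.$$

We may therefore keep exactly $\Lambda N_y$ pairs, for a deterministic integer $\Lambda\ge cC_1\log n$.

View each pair as an edge joining the $\mathcal Y$-cells of its two members. The endpoints are independent and uniform. A set $U$ of at most $N_y/2$ vertices has at least $\Lambda|U|/2$ outgoing edges, except with probability $e^{-\Lambda|U|/8}$. A vertex has degree at most $4\Lambda$, except with probability $e^{-2\Lambda/3}$. There are at most $N_y^k$ sets of size $k$, and $b^{-D_1}\le n$. For large $C_1$, all these events hold for all $I$ with probability at least $1-1/n$.

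Every such $U$ then has at least $|U|/8$ outside neighbors. Hence each graph is connected, with diameter at most $C\log n$. Crossing an edge costs at most $3Lb$ through Sensor 2. Moving between two measurements in the same cell of $\mathcal X\times\mathcal Y$ costs at most $3Lb$ through Sensor 1. Thus any two measurements whose common variables lie in one cell are joined by a chain of length at most $Cb\log n$.

Finally, let $x\in I$ and $x'\in I'$, and choose a cell $J$ of $\mathcal Y$. By connectivity, both $I\times J$ and $I'\times J$ contain samples. The step between these samples costs at most $L(\operatorname{dist}(x,x')+6b)$. Concatenating the three chains proves the upper bound. □

### 4.2 Properties of the effective functions

In this subsection and the next, $\beta>1$. We first show that finitely many conditional moments embed the common manifold. Their number is uniform over the class, by a compactness argument that is unavailable at $\beta=1$.

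**Lemma 3** (Initial embedding). *If $k_0$ is large enough, then $G_0=\overline{f_0\circ h}$ is bilipschitz, with constants uniform over $\mathcal P_\beta(L)$.*

*Proof.* The upper bound follows from (4). Fix a smooth Euclidean embedding $\iota$ of $\mathcal X$. By Lemma 1, $\iota(x)=U(h(x,z))$ with $\|U\|_\beta\le C$.

All images of $h$ lie in a fixed ball. Since $\beta>1$, the restrictions of these $U$ to that ball form a precompact subset of $C^1$. Polynomials are dense in $C^1$. Hence, for each $\delta>0$, a single finite list of polynomial maps approximates every such $U$ within $\delta$ in $C^1$.

Let $k_0$ bound the degrees in this list. Then, on the ball, $\|Jf_0-U\|_1\le C\delta$ for a matrix $J$ from a finite list. By (4),

$$\|JG_0-\iota\|_1=\big\|\overline{(Jf_0-U)\circ h}\big\|_1\le C\delta.$$

For small $\delta$, this gives $\|J\|\,|G_0(x)-G_0(x')|\ge c\operatorname{dist}(x,x')$. □

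**Lemma 4** (One regression step). *Let $G$ be a function on $\mathcal X$ with a fixed number of coordinates and $\|G\|_\beta\le B$. Let $(\omega_i,R_i)$, $1\le i\le m\le n$, be independent and identically distributed, with $\omega_i$ distributed as the hidden variables of Sensor $a$. Assume*

$$\mathbb E(R_i\mid\omega_i)=G(x_i),\qquad |R_i-G(x_i)|\le\sigma.$$

*Let $\lambda=C_1\log n/m$ with $C_1$ large. Suppose $b$ is smaller than a constant depending only on the class, and*

$$b^{D_a}\ge\lambda,\qquad \sigma^2\lambda\le B^2b^{2\beta+D_a}.\tag{8}$$

*With probability at least $1-n^{-2}$, the local fit to $(g_a(\omega_i),R_i)$ satisfies*

$$\|f^+\circ g_a-G\|_j\le CBb^{\beta-j},\qquad j\in\{0,1,\beta\},\tag{9}$$

*where $C$ does not depend on $B$, $b$ or $\sigma$.*

*Proof.* We may treat one coordinate at a time. At most $Cb^{-D_a}\le Cn$ of the cutoffs in (5) meet $g_a(\mathcal M_a)$. Fix one, with node $\nu$, and a point $g_a(\omega_0)$ in its support. The preimage $W$ of its fitting window satisfies

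$$B(\omega_0,b/L)\subset W\subset B(\omega_0,\rho b),\qquad \rho=3\sqrt N L.$$

Let $\|\cdot\|_W$ denote the root mean square over the sample points in $W$.

*The design.* By equivalence of norms, there is $\delta>0$ with the following property. Every polynomial on $\mathbb R^{D_a}$ of degree at most $\ell$, whose largest coefficient has modulus one, has modulus at least $\delta$ on some $\delta$-ball inside $B(0,1/L)$.

Apply Chernoff's inequality on a net, using $b^{D_a}\ge\lambda$. Except with probability $n^{-3}$, every geodesic ball of radius $\delta b/2$ contains at least $cmb^{D_a}$ points, and every ball of radius $\rho b$ contains at most $Cmb^{D_a}$. Consequently, every polynomial $Q$ of degree at most $\ell$ in normal coordinates at $\omega_0$ satisfies

$$b^{|\alpha|}|\partial^\alpha Q(0)|\le C\|Q\|_W.\tag{10}$$

*The fit.* Extend $G$ by Lemma 1, and let $P^*$ be the Taylor polynomial of degree $\ell$ of the extension at $\nu$. It satisfies the coefficient constraint, and $|P^*\circ g_a-G|\le CBb^\beta$ on $W$.

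Let $\Pi$ be the orthogonal projection, for $\|\cdot\|_W$, onto the evaluations of ambient polynomials of degree at most $\ell$. The constrained fit is the projection of $\Pi R$ onto a closed convex set containing $P^*$. That projection is a contraction, so

$$\|(P_\nu-P^*)\circ g_a\|_W\le\|\Pi(R-G)\|_W+CBb^\beta.$$

Condition on the $\omega_i$, and apply Hoeffding's inequality in an orthonormal basis of the range of $\Pi$, which has bounded dimension. Except with probability $n^{-4}$,

$$\|\Pi(R-G)\|_W\le C\sigma\sqrt{\lambda/b^{D_a}}\le CBb^\beta.$$

A union bound covers all nodes. Thus $e_\nu=P_\nu\circ g_a-G$ satisfies $\|e_\nu\|_W\le CBb^\beta$.

*The derivatives.* The coefficient constraint gives $\|e_\nu\|_\beta\le CB$. Hence $e_\nu$ differs from its Taylor polynomial at $\omega_0$ by at most $CBb^\beta$ on $B(\omega_0,\rho b)$. Applying (10) to that polynomial shows that, on this ball,

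$$|\partial^\alpha e_\nu|\le CBb^{\beta-|\alpha|},\qquad|\alpha|\le\ell.$$

The cutoff $\chi((g_a-\nu)/b)$ is supported within distance $2\rho b/3$ of $\omega_0$. Its derivatives of order $j\le\ell$ are $O(b^{-j})$, and its top Hölder seminorm is $O(b^{-\beta})$. The cutoffs sum to one and have bounded overlap. The product rule now gives (9). □

### 4.3 Convergence of alternating regression

**Theorem 5.** *Let $\beta>1$. There are constants $A_0,C$ such that, under every model in $\mathcal P_\beta(L)$, the following holds with probability at least $1-1/n$. The output of Algorithm 2 satisfies*

$$\sup_{x,y}|f_T(g(x,y))-F(x)|\le n^{-\gamma}(\log n)^C$$

*for some $A_0$-bilipschitz embedding $F$ of $\mathcal X$, which depends on the sample. In particular, $\hat d$ has distortion $A_0$ and resolution $2n^{-\gamma}(\log n)^C$.*

*Proof.* Put $u_t=f_t\circ g_{a(t)}$, $G_t=\bar u_t$ and $B_t=K^{t+1}$. We prove by induction that

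$$\|G_t\|_\beta\le B_t,\qquad \|u_t-G_t\|_0\le B_tb_t^\beta.\tag{11}$$

Since $b_0=1$, this holds at $t=0$ for large $K$.

Assume (11) at $t-1$, and condition on the first $t-1$ batches. If $t$ is odd, conditional independence gives

$$\mathbb E\big(u_{t-1}(X,Z)\mid X,Y\big)=G_{t-1}(X).$$

This is the cancellation behind [1, Theorem 3]. For even $t$, exchange $Y$ and $Z$. The responses therefore satisfy the assumptions of Lemma 4, with $B=B_{t-1}$ and $\sigma=B_{t-1}b_{t-1}^\beta$.

We check (8). For $t<T$, definition (6) gives $b_t^{D_2}\ge\lambda$ and $b_t^{2\beta+D_2}=\lambda b_{t-1}^{2\beta}$. These suffice for either sensor, because $D_1\le D_2$ and $b_t\le1$. At $t=T$ we fit on Sensor 1. The second condition is then an equality, and the first follows from $b_{T-1}^{D_1}\ge\lambda$. Also, $b_t\le b_1\to0$ for every $t\ge1$.

Thus $e_t=u_t-G_{t-1}$ satisfies $\|e_t\|_j\le CB_{t-1}b_t^{\beta-j}$. We have

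$$G_t=G_{t-1}+\bar e_t,\qquad u_t-G_t=e_t-\bar e_t.$$

By (4), a sufficiently large $K$ gives (11) at $t$, together with

$$\|G_t-G_{t-1}\|_1\le B_tb_t^{\beta-1}.$$

The total failure probability is at most $Tn^{-2}\le1/n$.

Since $T=O(\log\log n)$, we have $B_T\le(\log n)^C$. Therefore

$$\|G_T-G_0\|_1\le TB_T\lambda^{(\beta-1)/(2\beta+D_2)}\longrightarrow0.$$

By Lemma 3, $F=G_T$ is uniformly bilipschitz. The choice of $T$ gives $b_{T-1}\le e\lambda^{1/D_2}$, and hence $b_T^\beta\le C\lambda^\gamma$. The result follows from (11). □

### 4.4 A hidden deformation of Sensor 1

For the lower bounds we use the following assumption, where $\mathbb T=\mathbb R/\mathbb Z$.

> **(T)** The hidden spaces are the flat tori $\mathbb T^d,\mathbb T^p,\mathbb T^q$. Moreover $N\ge2D_2+2$ and $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on $\beta,d,p,q$.

In all models below, $X,Y,Z$ are independent and uniform. The jump in (1) is therefore caused by the sensors, and not by condition 3. We represent $\mathbb T$ by $[-1/2,1/2)$. We write $\iota$ for the embedding of a torus as a product of unit circles, and pad measurements with zeros when needed.

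Choose a smooth function $H$ on $\mathbb R^{D_1}$, supported in the open unit ball and equal to the coordinate $y_1$ on the ball of radius $1/2$. For small $b$, let $\Phi_t$, $0\le t\le1$, be the flow on $\mathbb T^{D_1}$ of

$$V(w)=\tfrac14b^\beta\big[(\partial_{y_1}H)(w/b)\,\mathbf e_{x_1}-(\partial_{x_1}H)(w/b)\,\mathbf e_{y_1}\big].$$

This field is divergence-free, so $\Phi_t$ preserves volume. The flow changes only the coordinates $x_1,y_1$, preserves the ball $\mathcal B=\{|w|<b\}$, and fixes its complement. Moreover,

$$\Phi_1(w)=w+\tfrac14b^\beta\mathbf e_{x_1}\qquad\text{for }|w|\le b/4.\tag{12}$$

The $x_1$-component $v$ of $V$ satisfies

$$|v|\le Cb^\beta\mathbf 1_{\mathcal B},\qquad \int v(x,y)\,dy=0\quad\text{for every }x.\tag{13}$$

After dilation by $1/b$, the flow differs from the identity by $O(b^{\beta-1})$ in every $C^k$ norm. Thus $\Phi_t$ and its inverse have uniformly bounded Hölder norms of order $\beta$, and

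$$g^t=\iota\circ\Phi_t^{-1}$$

is an admissible first sensor.

We generate a sample from independent uniform points $w_i\in\mathbb T^{D_1}$ and $z_i\in\mathbb T^q$ by setting $(x_i,y_i)=\Phi_t(w_i)$. Sensor 1 reports $\iota(w_i)$, whatever the value of $t$. We append two *probes*:

$$w_{n+1}=0,\qquad w_{n+2}=\tfrac12\mathbf e_{y_1},\qquad z_{n+2}=z_{n+1}+\tfrac12\mathbf e_{z_1},$$

where $z_{n+1}$ is uniform and independent of the sample.

The second sensor $h$ will be random, independent of all these points, with a law that does not depend on $t$. Let $\mathbb Q_t$ be the resulting law of the $n+2$ measurements.

**Lemma 6** (Reduction to testing). *Suppose $h$ satisfies condition 2 with probability $1-o(1)$, and $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$. Then $r_n(A)\ge b^\beta/(10A)$.*

*Proof.* The common variables of the probes coincide at $t=0$. By (12), they are $b^\beta/4$ apart at $t=1$. Suppose an estimator has resolution $r=b^\beta/(10A)$ with probability at least $2/3$ throughout the class. Then the event $\hat d(s_{n+1},s_{n+2})\le r$ has probability at least $2/3-o(1)$ under $\mathbb Q_0$, and at most $1/3+o(1)$ under $\mathbb Q_1$. This contradicts the bound on total variation. □

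### 4.5 The lower bound for bilipschitz sensors

We replace a short interval of the common variable by a circular arc with a random phase. An isolated measurement then reveals nothing about its position in that interval.

**Theorem 7.** *Let $\beta=1$ and assume (T). For every $A\ge1$,*

$$r_n(A)\ge cA^{-1}n^{-2/(D_1+D_2)}.$$

*Proof.* Fix a small $\delta>0$. Choose $b$ such that $1/b$ is an integer and $\delta/2\le bn^{2/(D_1+D_2)}\le\delta$.

*The sensor.* Write $(x,z)=(\tau,\zeta)$, where $\tau$ is the first coordinate of $x$ and $\zeta\in\mathbb T^{D_2-1}$. Let $\kappa:\mathbb T\to\mathbb T$ collapse $[-b,b]$ to zero and have slope $1/(1-2b)$ elsewhere. Let $\phi$ equal one on $[-2,2]$, vanish outside $(-3,3)$, and be linear in between.

Partition $\mathbb T^{D_2-1}$ into cubes $Q$ of side $b$. With independent uniform phases $\theta_Q\in[0,2\pi)$, define

$$\Theta(\zeta)=\sum_Q\theta_Q\big(1-\operatorname{dist}_\infty(\zeta,Q)/b\big)_+,$$

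$$h(\tau,\zeta)=\Big(\iota(\kappa(\tau),\zeta),\ b\,\phi(\tau/b)\,e^{\mathrm i(\tau/b+\Theta(\zeta))}\Big)\in\mathbb R^{2D_2}\times\mathbb C.$$

The Lipschitz constant of $\Theta$ is at most $C/b$, so $h$ is uniformly Lipschitz.

For the reverse inequality, first fix $\zeta$. If $\tau,\tau'\in[-2b,2b]$, the last coordinates differ by

$$2b\left|\sin\frac{\tau-\tau'}{2b}\right|\ge c|\tau-\tau'|.$$

Otherwise, each arc joining $\tau$ to $\tau'$ has at least a third of its length outside $[-b,b]$. Then $\operatorname{dist}(\kappa(\tau),\kappa(\tau'))\ge\operatorname{dist}(\tau,\tau')/3$. For general pairs it follows that

$$|h(\tau,\zeta)-h(\tau',\zeta')|\ge\max\big\{c\operatorname{dist}(\zeta,\zeta'),\ c\operatorname{dist}(\tau,\tau')-C\operatorname{dist}(\zeta,\zeta')\big\}.$$

Thus every realization of $h$ is uniformly bilipschitz.

*Collisions.* Call an index $i$ *moved* if $w_i\in\mathcal B$, and *active* if $|\tau_i|<3b$. Neither property depends on $t$, nor does $\zeta_i$. A moved index has $|\tau_i|<b$ for every $t$. A *collision* consists of a moved index $i$ and an active index $j\ne i$ with $\operatorname{dist}_\infty(\zeta_i,\zeta_j)\le2b$.

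Two given samples collide with probability at most $Cb^{D_1+D_2}$. A given sample and a probe collide with probability at most $C(b^{D_2}+b^{D_1+q})\le Cb^{D_2}$. The probes never collide with each other. The probability of any collision is therefore at most

$$C(n^2b^{D_1+D_2}+nb^{D_2})\le C\delta\le1/4.$$

*Equality of laws.* Condition on points $(w_i,z_i)$ with no collision. Condition also on the phases of all cubes that contain no moved $\zeta_i$.

Each remaining phase affects exactly one measurement, that of the moved index in its cube, and it enters with coefficient one. The Sensor 2 measurements of the moved indices are thus $(\iota(0,\zeta_i),be^{\mathrm iU_i})$, with independent uniform angles $U_i$, for both $t=0$ and $t=1$. All other measurements are fixed and do not depend on $t$.

Hence $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$, and Lemma 6 applies. □

### 4.6 The lower bound for smooth sensors

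The preceding sensor has unbounded Hölder norm when $\beta>1$. We now hide the deformation behind a small smooth random field. Put

$$D=D_2,\qquad \varepsilon=(n\log n)^{-1/D},\qquad \sigma=\varepsilon^\beta/\log n,\qquad k=\ell+D+3.$$

Let $\xi$ be the centered real Gaussian field on $\mathbb T^D$ with covariance

$$\mathbb E\,\xi(\omega)\xi(\omega')=\sigma^2\varepsilon^D\sum_{\nu\in\mathbb Z^D}(1+\varepsilon^2|\nu|^2)^{-k}e^{2\pi\mathrm i\nu\cdot(\omega-\omega')}.$$

Summation gives

$$\operatorname{Var}(\partial^\alpha\xi)\le C\sigma^2\varepsilon^{-2|\alpha|},\qquad|\alpha|<k-D/2.\tag{14}$$

By Parseval's identity, the norm in its reproducing kernel Hilbert space $\mathcal H$ satisfies

$$\|f\|_{\mathcal H}^2\le C\sigma^{-2}\varepsilon^{-D}\sum_{|\alpha|\le k}\varepsilon^{2|\alpha|}\|\partial^\alpha f\|_{L^2}^2.\tag{15}$$

The field is nearly predictable within a tight cluster of samples. The next lemma controls this effect for clusters of every size.

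**Lemma 8** (Information in one point). *Let $\omega_i\in\mathbb T^D$ be finitely many distinct points, with first coordinates $\tau_i$ and mutual distances $\rho_{ij}$. Let $F$ be the Fisher information matrix of the Gaussian vector $(\tau_i+\xi(\omega_i))_i$ with respect to $(\tau_i)_i$. Then*

$$F_{ii}\le C\sigma^{-2}\prod_{j\ne i}\left(1+\frac{16\varepsilon^2}{\rho_{ij}^2}\mathbf 1_{\{\rho_{ij}\le\varepsilon\}}\right).$$

*Proof.* Let $\chi_0$ be smooth, supported in the unit ball, with $\chi_0(0)=1$. In coordinates near $\omega_i$, define

$$f(\omega)=\chi_0\Big(\frac{\omega-\omega_i}{\varepsilon}\Big)\prod_{j\ne i:\ \rho_{ij}\le\varepsilon}\left(1-\frac{\langle\omega-\omega_i,\omega_j-\omega_i\rangle}{\rho_{ij}^2}\right).$$

Then $f(\omega_j)=\delta_{ij}$. On the support of $f$, each linear factor and $\varepsilon$ times its gradient are bounded by $2\varepsilon/\rho_{ij}$. If there are $J$ linear factors, a derivative of order at most $k$ has at most $(1+J)^k\le C2^J$ terms. By (15),

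$$\|f\|_{\mathcal H}^2\le C\sigma^{-2}\prod_{j\ne i:\ \rho_{ij}\le\varepsilon}(4\varepsilon/\rho_{ij})^2.\tag{16}$$

Let $\Sigma$ be the covariance matrix of $(\xi(\omega_j))_j$. The reproducing property gives $u_i^2\le\|f\|_{\mathcal H}^2\,u^T\Sigma u$ for every vector $u$. Since such an $f$ exists for each $i$, the matrix $\Sigma$ is invertible. Taking $u=\Sigma^{-1}\mathbf e_i$ gives $(\Sigma^{-1})_{ii}\le\|f\|_{\mathcal H}^2$.

The information formula for a Gaussian family is

$$F_{ii}=(\Sigma^{-1})_{ii}+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\partial_{\tau_i}\Sigma)^2\big].$$

Here $\partial_{\tau_i}\Sigma=\mathbf e_ia^T+a\mathbf e_i^T$, with $a_j=\operatorname{Cov}(\partial_1\xi(\omega_i),\xi(\omega_j))$. By Cauchy–Schwarz, the second term is at most $2(\Sigma^{-1})_{ii}\,a^T\Sigma^{-1}a$.

The quantity $a^T\Sigma^{-1}a$ is the variance of the projection of $\partial_1\xi(\omega_i)$ onto the span of the $\xi(\omega_j)$. By (14), it is at most $C\sigma^2/\varepsilon^2\le1$. Thus $F_{ii}\le3\|f\|_{\mathcal H}^2$, and (16) completes the proof. □

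**Theorem 9.** *Let $\beta>1$ and assume (T). For every $A\ge1$,*

$$r_n(A)\ge(10A)^{-1}n^{-\gamma}(\log n)^{-\beta-2}.$$

*Proof.* Define $b$ by $b^\beta=n^{-\gamma}(\log n)^{-\beta-2}$, and set

$$h(x,z)=\iota\big(x+\xi(x,z)\mathbf e_{x_1},\,z\big).$$

*Admissibility.* For $|\alpha|\le\ell+1$, Sobolev embedding and (14) bound the expected supremum of $|\partial^\alpha\xi|$ on a cube of side $\varepsilon$ by $C\sigma\varepsilon^{-|\alpha|}$. By the Borell–TIS inequality [16], the supremum of a continuous centered Gaussian field on a compact set, with variance at most $\eta^2$, exceeds its mean by $u$ with probability at most $e^{-u^2/(2\eta^2)}$. A union bound over $O(n\log n)$ cubes gives, with probability $1-o(1)$,

$$\|\partial^\alpha\xi\|_0\le C\varepsilon^{\beta-|\alpha|}/\sqrt{\log n},\qquad|\alpha|\le\ell+1.$$

Interpolation gives $\|\xi\|_\beta\le C/\sqrt{\log n}$, so $h$ satisfies condition 2 on this event.

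*Reduction to Fisher information.* Let $E$ be the event that all $n+2$ points $z_i$ are at least $n^{-3}$ apart. Its complement has probability $O(1/n)$.

Put $\omega_i(t)=(x_i(t),z_i)$, with first coordinate $\tau_i(t)$. The measurements are a fixed function of the points $(w_i,z_i)$ and of the vector

$$\big(\tau_i(t)+\xi(\omega_i(t))\big)_{i\le n+2}.$$

Given the points, this vector is Gaussian. On $E$, its Fisher information for $t$ is

$$I_t=\sum_{i,j}v_iv_jF_{ij},\qquad v_i=v(\Phi_t(w_i)).$$

By Cauchy–Schwarz, the $t$-derivative of its density has $L^1$ norm at most $\sqrt{I_t}$. Therefore

$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le\mathbb P(E^c)+\frac12\int_0^1\sqrt{\mathbb E(\mathbf 1_EI_t)}\,dt.\tag{17}$$

*Cancellation.* Fix $t$. Since $\Phi_t$ preserves volume, the sample triplets $(x_i,y_i,z_i)$ are independent and uniform. Both $F$ and $E$ depend only on the $x_i$ and $z_i$. Given these, (13) shows that $v_1,\dots,v_n$ are independent and centered. Also, $v_{n+1}$ is deterministic and $v_{n+2}=0$. All cross terms vanish, and

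$$\mathbb E(\mathbf 1_EI_t)=\sum_{i\le n+1}\mathbb E(\mathbf 1_Ev_i^2F_{ii}).\tag{18}$$

*The diagonal terms.* On $E$, each factor in Lemma 8 equals $1+\psi(\rho_{ij})$, where

$$\psi(\rho)=16\varepsilon^2\max(\rho,n^{-3})^{-2}\mathbf 1_{\{\rho\le\varepsilon\}}.$$

Since $D\ge2$,

$$\int_{\mathbb T^D}\psi(|\omega|)\,d\omega\le C\varepsilon^D\log n=C/n.$$

After this substitution we drop $\mathbf 1_E$. Integration over the samples other than $i$ contributes at most $(1+C/n)^n\le C$.

The probes are $1/2$ apart in $z$. Hence the term $i=n+1$ in (18) is at most $C\sigma^{-2}b^{2\beta}$. For $i\le n$, at most one probe lies within $\varepsilon$ of $\omega_i$, so the corresponding term is at most

$$C\sigma^{-2}b^{2\beta}\,\mathbb E\big[\mathbf 1_{\mathcal B}(w_i)+\psi(\rho_{i,n+1})+\psi(\rho_{i,n+2})\big]\le C\sigma^{-2}b^{2\beta}(b^{D_1}+1/n).$$

Summing gives

$$\mathbb E(\mathbf 1_EI_t)\le C\sigma^{-2}\big(b^{2\beta}+nb^{2\beta+D_1}\big).\tag{19}$$

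By (1), $\gamma\ge\beta/D_2$ and $\gamma(2\beta+D_1)/\beta=1+2\beta/D_2$. Each term in parentheses is therefore at most $n^{-2\beta/D_2}(\log n)^{-2\beta-4}$. On the other hand,

$$\sigma^{-2}=n^{2\beta/D_2}(\log n)^{2+2\beta/D_2}.$$

Thus (19) tends to zero uniformly in $t$, and so does (17). Lemma 6 applies. □

### 4.7 The minimax resolution

**Corollary 10.** *Consider a fixed number $M\ge2$ of sensors as in Section 3.3, with all hidden spaces flat tori of the form $\mathbb T^k$. Let $\beta\ge1$ and $N\ge2D_M+2$, and let $L$ be sufficiently large. For every sufficiently large fixed $A$,*

$$n^{-\gamma}(\log n)^{-C}\le r_n(A)\le n^{-\gamma}(\log n)^C,$$

*where $\gamma$ is given by (1) in terms of the two smallest dimensions $D_1,D_2$.*

*Proof.* The upper bounds are Theorems 2 and 5. For the lower bounds, deform Sensor 1 as in Section 4.4. Give each Sensor $a\ge2$ an independent copy of the construction for Sensor 2, including its probe variables, with $D_a$ in place of $D_2$.

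For $\beta=1$, the collision probabilities add. Each obeys the same bound, because $b^{D_a}\le b^{D_2}$. In the absence of collisions the two laws coincide, as before.

For $\beta>1$, the Gaussian vectors of the different sensors are conditionally independent, so their Fisher informations add. The amplitude $\sigma$ increases with $D_a$, so each information obeys (19). In both cases Lemma 6 applies. □

**Remark 11** (Distances within the sample). Suppose $D_1<D_2$ and $\gamma<1/d$; the latter is automatic for $\beta=1$. Then Theorems 7 and 9 hold for fixed $A$ even if (3) is required only for pairs of samples.

Indeed, $nb^{D_1}$ and $nb^{\beta d}$ then grow polynomially. With probability $1-o(1)$, the first half of the sample contains an index $i$ with $|w_i|\le b/4$. Likewise, the second half contains an index $j$ with $w_j\notin\mathcal B$ whose $x$-part is within $b^\beta/\log n$ of that of $w_i$. The first such indices are determined by the Sensor 1 measurements. Their common variables are $o(b^\beta)$ apart at $t=0$, and $(1/4+o(1))b^\beta$ apart at $t=1$. They can replace the probes in Lemma 6, with the test threshold $b^\beta/(8A)$.

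## 5 Conclusions

We have determined the minimax exponent of the noiseless common variable problem, with upper bounds on closed manifolds and matching lower bounds on tori. Sensor-specific variables cancel from the effective diffusion of [1], but they retain a statistical cost. For bilipschitz sensors, that cost is governed by close pairs of samples. For smoother sensors, the worse sensor acts as noise of size $n^{-\beta/D_2}$ in a regression on the better one.

The sharp logarithmic factors and the dependence of the constants on dimension remain open. Algorithm 2 also requires the parameters of the class, and we have not treated adaptation to unknown smoothness or measurement noise.
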